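# A SHORT CONVERGENCE PROOF FOR THE SADDLE POINT ALGORITHM OF SVM FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The three-step saddle point algorithm of Goncharov, Muchnik and Shvartser is considered for a convex-concave function on a product of closed convex sets in finite-dimensional spaces. The function satisfies their three smoothness inequalities with a constant $M$. A short proof is given that the iterates converge to a saddle point whenever one exists, in particular for bounded sets. An iteration is written as two projections in the product space. This gives one inequality, from which the whole theorem follows. The proof covers step sizes $0<\alpha<(\sqrt5-1)/(2M)$, which include the original range $0<\alpha<1/(2M)$. An example shows that existence of a saddle point, omitted from the original statement, must be assumed for general unbounded sets.

## 1 Introduction

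This paper concerns the main theorem of the report [1]. There Goncharov, Muchnik and Shvartser reduced feature selection in SVM classification to a saddle point problem and proposed a projection algorithm for it. Their Theorem 3 states that the algorithm converges, and its proof takes 35 numbered formulas. We prove the theorem from one inequality and use no result of [1].

The algorithm is related to the extragradient method of Korpelevich [4] and to the methods with prediction of Antipin [5]. For bilinear coupling, the same order of steps is analyzed in [6]. A journal version of [1] is [2], and Goncharov [3] extends the bound on the step size. We have seen only the abstracts of [2] and [3]. We therefore compare our proof with that of [1], and claim no priority for our step size bound.

The tools we use are known. Lemma 1 is the Euclidean case of Nemirovski's lemma on two prox steps [7, Lemma 3.1], and the averaging argument for bounded sets also follows [7]. Estimate (12) is standard for gradient methods, see [8]. Treating a gradient taken at one point as an approximate subgradient at another is an idea of the hybrid proximal extragradient methods [9], [10]. The last step is the classical Fejér monotonicity argument. Our contribution is the form (11) of the iteration and the resulting short proof.

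Section 2 recalls the saddle point problem and proves a lemma on projections. Section 3 states the algorithm and the theorem. Section 4 checks the assumptions for feature selection. The Appendix proves the theorem.

## 2 Saddle Point Problem

Let $Z\subseteq R^m$ and $\Lambda\subseteq R^l$ be nonempty closed convex sets. We put $U=Z\times\Lambda$ and use the Euclidean norm, so that $\|(z,\lambda)\|^2=\|z\|^2+\|\lambda\|^2$. Let $L(z,\lambda)$ be convex in $z$ and concave in $\lambda$ on $U$. A point $(z^*,\lambda^*)\in U$ is a saddle point if

$$L(z^*,\lambda)\le L(z^*,\lambda^*)\le L(z,\lambda^*)\qquad\forall z\in Z,\ \forall\lambda\in\Lambda. \tag{1}$$

For points $u=(z,\lambda)$ and $v=(z',\lambda')$ of $U$ define

$$G(u,v)=L(z,\lambda')-L(z',\lambda). \tag{2}$$

This function is convex in $u$, and $G(u,v)=-G(v,u)$. In particular $G(u,u)=0$. Condition (1) can be written as follows:

$$u^*\text{ is a saddle point}\iff G(u^*,v)\le0\quad\forall v\in U. \tag{3}$$

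Indeed, (1) gives the right side at once. Conversely, $v=(z^*,\lambda)$ and $v=(z,\lambda^*)$ give the two halves of (1).

We write $\pi_X$ for the projection onto a closed convex set $X$. Note that $\pi_U(z,\lambda)=(\pi_Z(z),\pi_\Lambda(\lambda))$. We need only one standard property of projection:

$$\langle x-\pi_U(x),\ \pi_U(x)-v\rangle\ge0\qquad\forall v\in U. \tag{4}$$

**Lemma 1.** *Let $u,a,b$ be any vectors, $p=\pi_U(u-a)$ and $q=\pi_U(u-b)$. Then for every $v\in U$*

$$2\langle b,p-v\rangle\le\|u-v\|^2-\|q-v\|^2-\|u-p\|^2+\|b-a\|^2. \tag{5}$$

**Proof.** By (4), $\langle b,q-v\rangle\le\langle u-q,q-v\rangle$ and $\langle a,p-q\rangle\le\langle u-p,p-q\rangle$. Hence

$$\begin{aligned}
2\langle b,p-v\rangle&=2\langle b,q-v\rangle+2\langle a,p-q\rangle+2\langle b-a,p-q\rangle\\
&\le2\langle u-q,q-v\rangle+2\langle u-p,p-q\rangle+\|p-q\|^2+\|b-a\|^2 .
\end{aligned}$$

In the last line, the first term equals $\|u-v\|^2-\|q-v\|^2-\|u-q\|^2$. The next two add up to $\|u-q\|^2-\|u-p\|^2$. □

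## 3 Saddle Point Algorithm

Denote the partial gradients of $L$ by $L_z$ and $L_\lambda$. The assumptions are inequalities (22)–(24) of [1], which we need only on $U$. For some $M>0$ and all $z,z'\in Z$, $\lambda,\lambda'\in\Lambda$:

$$\left|L(z,\lambda')-L(z,\lambda)-\langle L_\lambda(z,\lambda),\lambda'-\lambda\rangle\right|\le\tfrac M2\|\lambda'-\lambda\|^2, \tag{6}$$

$$\left|L(z',\lambda)-L(z,\lambda)-\langle L_z(z,\lambda),z'-z\rangle\right|\le\tfrac M2\|z'-z\|^2, \tag{7}$$

$$\|L_z(z,\lambda')-L_z(z,\lambda)\|\le M\|\lambda'-\lambda\|. \tag{8}$$

By (6) and (7), $L$ is continuous in each variable separately. So by (2), $G(u,v)$ is continuous in $u$ for fixed $v$.

The algorithm of [1] starts from a point $(z_0,\lambda_0)\in U$ and repeats the steps

$$\begin{aligned}
\bar z_n&=\pi_Z\big(z_n-\alpha L_z(z_n,\lambda_n)\big),\\
\lambda_{n+1}&=\pi_\Lambda\big(\lambda_n+\alpha L_\lambda(\bar z_n,\lambda_n)\big),\\
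z_{n+1}&=\pi_Z\big(z_n-\alpha L_z(z_n,\lambda_{n+1})\big).
\end{aligned} \tag{9}$$

**Theorem 1.** *Let $Z\subseteq R^m$ and $\Lambda\subseteq R^l$ be nonempty, closed and convex. Let $L$ be convex-concave on $Z\times\Lambda$ and satisfy (6)–(8), and let*

$$0<\alpha<\frac{\sqrt5-1}{2M}.$$

1. *If $L$ has a saddle point, then for every $(z_0,\lambda_0)\in Z\times\Lambda$ the sequence $(z_n,\lambda_n)$ defined by (9) converges to a saddle point.*
2. *If $Z$ and $\Lambda$ are bounded, then $L$ has a saddle point, so part 1 applies.*

The Appendix contains the proof.

Since $\sqrt5-1>1$, every step size $0<\alpha<1/(2M)$ of [1] is allowed. Theorem 3 of [1] does not assume that a saddle point exists. Its proof infers existence from closedness and convexity of the sets, and the next example shows that this is not enough.

**Example 1.** *Let $Z=\Lambda=R$ and $L(z,\lambda)=z$. Then (6)–(8) hold for every $M>0$, but there is no saddle point, and $z_n=z_0-n\alpha$ diverges.*

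The conclusion of Theorem 3 of [1] itself implies that a saddle point exists. So Theorem 1 proves that conclusion in every case where it can hold.

**Remark 1.** *Three parts of the proof in [1] are no longer needed.*

- *The separate chains of estimates for $z$ and $\lambda$, and their recombination, are replaced by one application of Lemma 1.*
- *The estimate of $\|\bar z_n-z_{n+1}\|$ by nonexpansiveness of projection disappears, because this distance cancels in Lemma 1. This also improves the coefficient $1-\alpha M-2\alpha^2M^2$ of [1] to $1-\alpha M-\alpha^2M^2$.*
- *The fixed point description of saddle points and the passage to the limit in the gradients disappear. The inequality that bounds the iterates also identifies their limit, so joint continuity of the gradients is not used.*

## 4 Application to Feature Selection

Let $x_i\in R^m$, $y_i\in\{1,-1\}$, $i=1,\dots,l$, be a learning sample in which not all $x_i$ are zero, and let $A,C>0$. For feature $j$ put $d_j=(y_1x_1^j,\dots,y_lx_l^j)$. The feature selection problem of [1] is the saddle point problem for

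$$L(z,\lambda)=\sum_{i=1}^l\lambda_i-\frac12\sum_{j=1}^m z_j\langle d_j,\lambda\rangle^2+A\sum_{j=1}^m z_j \tag{10}$$

on the compact convex sets $Z=[0,1]^m$ and $\Lambda=\{\lambda\in[0,C]^l:\sum_i y_i\lambda_i=0\}$. This function is affine in $z$ and concave in $\lambda$.

Let $\sigma$ be the spectral norm of the matrix with columns $d_j$, let $s=\max_j\sum_i|x_i^j|$, and put $h=\lambda'-\lambda$. The left side of (6) equals $\frac12\sum_jz_j\langle d_j,h\rangle^2\le\frac12\sigma^2\|h\|^2$. The left side of (7) is zero.

Coordinate $j$ of the difference in (8) equals $-\frac12\langle d_j,\lambda+\lambda'\rangle\langle d_j,h\rangle$. Its absolute value is at most $Cs\,|\langle d_j,h\rangle|$, so the left side of (8) is at most $Cs\sigma\|h\|$. Thus both parts of Theorem 1 apply with $M=\max\{\sigma^2,Cs\sigma\}$.

## 5 Appendix/Proof of Theorem 1

Put $u_n=(z_n,\lambda_n)$ and $p_n=(\bar z_n,\lambda_{n+1})$. Counting the middle step of (9) twice, we write an iteration as two projected steps from $u_n$:

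$$\begin{aligned}
p_n&=\pi_U(u_n-a),&\qquad a&=\alpha\big(L_z(z_n,\lambda_n),\,-L_\lambda(\bar z_n,\lambda_n)\big),\\
u_{n+1}&=\pi_U(u_n-b),& b&=\alpha\big(L_z(z_n,\lambda_{n+1}),\,-L_\lambda(\bar z_n,\lambda_n)\big).
\end{aligned} \tag{11}$$

The second components of $a$ and $b$ coincide, so (8) gives $\|b-a\|\le\alpha M\|p_n-u_n\|$.

Let $\varphi$ be either of the convex functions $L(\cdot,\lambda_{n+1})$ and $-L(\bar z_n,\cdot)$. Bound $\varphi(y)$ from above by (7) or (6), and $\varphi(w)$ from below by the tangent at $x$. This gives

$$\varphi(y)-\varphi(w)\le\langle\nabla\varphi(x),y-w\rangle+\tfrac M2\|y-x\|^2. \tag{12}$$

Let $v=(z,\lambda)\in U$. Take $(x,y,w)=(z_n,\bar z_n,z)$ for the first function and $(x,y,w)=(\lambda_n,\lambda_{n+1},\lambda)$ for the second. The two left sides add up to $G(p_n,v)$, and the two gradients form $b/\alpha$. Therefore

$$2\alpha G(p_n,v)\le2\langle b,p_n-v\rangle+\alpha M\|p_n-u_n\|^2 .$$

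Lemma 1, applied to (11), now gives the main inequality:

$$\boxed{\ \|u_{n+1}-v\|^2+c\,\|p_n-u_n\|^2+2\alpha G(p_n,v)\le\|u_n-v\|^2\qquad\forall v\in U,\ } \tag{13}$$

where $c=1-\alpha M-\alpha^2M^2$. The bound on $\alpha$ ensures that $c>0$.

**1.** Take any saddle point as $v$. Then $G(p_n,v)\ge0$ by (3) and antisymmetry of $G$. So (13) shows that $\|u_n-v\|$ does not increase and that $p_n-u_n\to0$. Next take $v=p_n$ in (13). This gives $\|u_{n+1}-p_n\|\le\|u_n-p_n\|\to0$.

The bounded sequence $u_n$ has a subsequence converging to some $u'\in U$. Along it, $p_n$ and $u_{n+1}$ also tend to $u'$. For each fixed $v\in U$, the limit of (13) along this subsequence gives $G(u',v)\le0$. Hence $u'$ is a saddle point by (3). Then $\|u_n-u'\|$ does not increase, and it tends to zero along a subsequence. Thus $u_n\to u'$.

**2.** Inequality (13) was obtained without assuming that a saddle point exists. Sum it over $n=0,\dots,N-1$ and put $\hat p_N=\frac1N\sum_{n=0}^{N-1}p_n$. Since $G$ is convex in its first argument,

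$$G(\hat p_N,v)\le\frac{\|u_0-v\|^2}{2\alpha N}\qquad\forall v\in U.$$

If $U$ is bounded, the sequence $\hat p_N$ has a limit point in $U$. By (3) this point is a saddle point. □
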